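# Missing Covariates and the Choice of Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk scores are often trained on incomplete records. If each of $d$ covariates is observed independently with probability $q$, then discarding incomplete records inflates the error by a factor $q^{-d}$. Ray Choudhury, Verchand, Samworth and Pananjady (2026) removed this curse of dimensionality for logistic regression with an unknown covariate distribution, and left other nonlinear models open. We answer their question for generalized linear models with bounded responses. We show that: (1) the dimension-free minimax error is $n^{-1+o(1)}$ for every $q$ and every norm bound if and only if the link has well-conditioned rational approximations that converge faster than geometrically; (2) every meromorphic link admits a polynomial-time estimator with error $O(1/n)$; and (3) for probit regression, the optimal constant in this rate is $\exp(\Theta(1/q))$, compared with $\exp(\Theta(1/\sqrt q))$ for logistic regression. For Cauchy and Student links, the parametric rate holds when $q$ is close to one and deteriorates to $n^{-\Theta(1/\log(1/q))}$ when $q$ is small.

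## 1 Introduction

### 1.1 Motivation and research questions

Suppose that a hospital fits a risk score to hundreds of laboratory tests, of which each patient has taken only some. There may be no complete record at all, and the hospital has no reliable model from which to impute the missing results. It must also choose a link function. With complete data this choice is usually minor. After rescaling, for instance, the logit and probit curves differ by less than $0.01$.

For the logit link, Ray Choudhury et al. (2026) showed that the coefficients can be estimated at the parametric rate, with no exponential dependence on the dimension. They list the extension to other nonlinear regression problems as an open direction. This raises three questions. Which links escape the curse of dimensionality? For those that do, how much does missingness cost? For those that do not, what rate remains?

We keep the two main assumptions of their work: the model is correctly specified, and covariates go missing independently of one another and of the data. Any difference between two links is then due to the links themselves.

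### 1.2 Definitions

A *link* is a function $F:\mathbb R\to(0,1)$ such that, for each $R>0$, there are constants $0<\lambda\le L$ with
$$\lambda\le \frac{F(s)-F(t)}{s-t}\le L\qquad\text{for distinct } s,t\in[-R,R].$$
We write $\kappa$ for the minimum of $\min(F,1-F)$ on $[-R,R]$. The covariates $X\in\mathbb R^d$ and the response $Y\in[0,1]$ satisfy
$$\mathbb E(Y\mid X)=F(\theta^*\cdot X),\qquad \|\theta^*\|\le R,\qquad \|X\|\le1,\qquad \mathbb E(XX^\top)\succeq\mu I. \tag{1}$$
The distribution of $X$ is otherwise arbitrary. All our lower bounds use binary $Y$.

Each index belongs to a random set $O$ with probability $q\in(0,1)$, independently of everything else. The learner receives $n$ independent copies of $(O,X_O,Y)$. The *dimension-free minimax error* is
$$M_n=M_n(F,R,q)=\sup_{d\ge1,\ 0<\mu\le1/d}\ \inf_{\hat\theta}\ \sup_{(1)}\ \mu^2\,\mathbb E\|\hat\theta-\theta^*\|^2 .$$
The factor $\mu^2$ accounts for the conditioning of the design. With complete data, $M_n$ has order $1/n$ for every link. We measure the *price of missingness* from above and below by
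$$V=\sup_n\, nM_n,\qquad V_*=\liminf_{n\to\infty}\, nM_n .$$

Two properties of $F$ will govern these quantities. The first is the rational approximation error
$$E_k(F,R)=\min\Big\{\max_{[-R,R]}|F-A/B|\ :\ \deg A,\deg B\le k,\ \ 1\le B\le2^k\text{ on }[-R,R]\Big\},$$
where $A$ and $B$ are real polynomials. We call $F$ *rapidly approximable* if $E_k(F,R)^{1/k}\to0$ for every $R$.

The second applies when $F$ extends to a meromorphic function on $\mathbb C$. Its *Nevanlinna characteristic* is
$$T(r,F)=\frac1{2\pi}\int_0^{2\pi}\log^+|F(re^{iu})|\,du+\sum_{|p|<r}\log\frac r{|p|},$$
where $p$ ranges over the poles, with multiplicity. From Hayman (1964, Chapter 1) we use the Poisson–Jensen formula, the identity $T(r,1/(F-a))=T(r,F)+O(1)$, and, for entire $g$ and $r<r'$, the inequalities
$$T(r,g)\le\log^+\max_{|z|=r}|g(z)|\le\frac{r'+r}{r'-r}\,T(r',g). \tag{2}$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $F$ and $R$. They may change from line to line.

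### 1.3 Missing covariate literature

Incomplete data can be handled without imputation in linear regression (Loh and Wainwright, 2012) and in Ising models (Goel et al., 2019). The closest work is Ray Choudhury et al. (2026), who prove matching upper and lower bounds for the logit link. We follow their algorithmic template, which runs projected stochastic approximation on an unbiased estimate of a population operator. For probit and the other links in Section 4, we know of no earlier distribution-free guarantee at the parametric rate that avoids an exponential dependence on $d$.

Corrected scores for analytic functions originate in the measurement error literature (Stefanski, 1989; Nakamura, 1990). So does the idea of weighting an estimating equation to make it correctable (Huang and Wang, 2001; Butucea and Taupin, 2008). For learners that choose which attributes to observe, Hazan and Koren (2012) use analytic approximations of the loss, and Bullins et al. (2016) prove limits on the attainable precision. See also the preprint *Learning with Erasures* (arXiv:2612.39885).

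Our lower bounds rely on the convex duality between two-point testing and estimation (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). They also use symmetrization (Minsky and Papert, 1969) and the fact that B-splines reproduce polynomials (Schoenberg, 1946). The connection between rapid rational approximation and single-valued analytic continuation is due to Gonchar (1972).

### 1.4 Summary of results

First, we characterize the links that escape the curse of dimensionality. We have $M_n=n^{-1+o(1)}$ for all $R$ and $q$ exactly when $F$ is rapidly approximable (Theorem 3.3.3). The main step is to convert an arbitrary estimator into a rational approximation of the link.

We then determine the price of missingness. It is finite for every meromorphic link. If the link also omits a value and $T(r,F)\asymp r^\rho$, then both $\log V$ and $\log V_*$ have order $(R^2/q)^{\rho/2}$ as $q\to0$ (Theorem 3.4.2). Logit has $\rho=1$ and probit has $\rho=2$.

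Section 2 constructs the estimator, Section 3 proves the lower bounds and the two theorems, and Section 4 applies them to common links.

## 2 Upper bounds

In a correctly specified model, the residual $F(\theta^*\cdot X)-Y$ has conditional mean zero. We may therefore multiply it by any positive weight $B(\theta^*\cdot X)$. In this section we show that analytic functions of $\theta\cdot X$ can be estimated with dimension-free variance. We then choose $B$ so that both $B$ and $FB$ are close to such functions.

### 2.1 Unbiased estimates

Fix $\|\theta\|\le R$ and $\|x\|\le1$. Let $z_j=\theta_jx_j$, so that $\sum_j|z_j|\le R$. Let $\omega_j=\mathbf 1(j\in O)$ and $\Delta_jh(s)=h(s+z_j)-h(s)$. For a function $h$, define a vector $G=G(h,\theta)$ by
$$G_i=\frac{\omega_ix_i}{q}\Big[\prod_{j\ne i}\Big(1+\frac{\omega_j}q\Delta_j\Big)h\Big](z_i).$$
It depends only on the observed coordinates. Its variance is controlled by the size of $h$ on the set
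$$\Omega=\Big\{z\in\mathbb C:\operatorname{dist}(z,[-R,R])\le2R\sqrt{(1-q)/q}\Big\}\subseteq\{|z|\le3R/\sqrt q\}.$$

**Proposition 2.1.1.** *Let $h$ be real on $[-R,R]$, analytic on $\Omega$, and bounded by $H$ on $\Omega$. Then $\mathbb EG=h(\theta\cdot x)\,x$ and $\mathbb E\|G\|^2\le4H^2/(3q)$.*

*Proof.* Write each factor as $(1+\Delta_j)+(\omega_j/q-1)\Delta_j$. Since $1+\Delta_j$ is the shift by $z_j$,
$$G_i=\frac{\omega_ix_i}q\sum_{S\not\ni i}\ \prod_{j\in S}\Big(\frac{\omega_j}q-1\Big)\cdot(\Delta_Sh)\Big(\sum_{j\notin S}z_j\Big),\qquad \Delta_S=\prod_{j\in S}\Delta_j .$$
The variables $\omega_j/q-1$ are independent, with mean zero and variance $v=(1-q)/q$. Thus only $S=\emptyset$ contributes to the mean, and distinct terms are orthogonal.

For $|S|=k$, the difference $\Delta_Sh$ above equals $\prod_{j\in S}z_j$ times an average of $h^{(k)}$ over points of $[-R,R]$. Cauchy's estimate gives $|h^{(k)}|\le k!H/(2R\sqrt v)^k$ there. Moreover,
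$$\sum_{|S|=k}\prod_{j\in S}z_j^2\le\Big(\sum_{|S|=k}\prod_{j\in S}|z_j|\Big)^2\le\Big(\frac{R^k}{k!}\Big)^2 .$$
Therefore $\mathbb EG_i^2\le(x_i^2/q)H^2\sum_{k\ge0}4^{-k}$. Summing over $i$ completes the proof. ∎

On polynomials of degree $k$, the operator $\Delta_j=e^{z_j\partial}-1$ is a power series in the derivative $\partial$, truncated at degree $k$. Prefix and suffix products then compute $G$ in $O(dk^2)$ arithmetic operations.

### 2.2 Weighted residuals

The next two results show that an approximate factorization $F\approx A/B$ yields an estimator (Proposition 2.2.1), and specialize this to polynomials (Corollary 2.2.2).

**Proposition 2.2.1.** *Let $A$ and $B$ be analytic and bounded by $H$ on $\Omega$. Suppose that on $[-R,R]$ they are real, $B\ge1$, and $|A-FB|\le\varepsilon$. Then*
$$M_n\le\frac1{\lambda^2}\Big(\varepsilon^2+\frac{22H^2}{qn}\Big).$$

*Proof.* Let $a=\lambda\mu$, $\eta_t=2/(a(t+1))$ and $\theta_1=0$. Compute $G_t=G(A-Y_tB,\theta_t)$ from the $t$-th example. Let $\theta_{t+1}$ be the projection of $\theta_t-\eta_tG_t$ onto the ball of radius $R$.

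By Proposition 2.1.1, $\mathbb E\|G_t\|^2\le\sigma^2:=16H^2/(3q)$. Condition on $\theta_t$, and write $e=\theta_t-\theta^*$, $s=\theta_t\cdot X$ and $s^*=\theta^*\cdot X$. Then
$$\begin{aligned}\mathbb E(G_t\cdot e)&=\mathbb E\big[B(s)(F(s)-F(s^*))(s-s^*)\big]+\mathbb E\big[(A-FB)(s)\,(s-s^*)\big]\\&\ge a\|e\|^2-\varepsilon\|e\|\ \ge\ \frac a2\|e\|^2-\frac{\varepsilon^2}{2a}.\end{aligned}$$
Hence $u_t=\mathbb E\|\theta_t-\theta^*\|^2$ satisfies $u_{t+1}\le(1-a\eta_t)u_t+\eta_t\varepsilon^2/a+\eta_t^2\sigma^2$. Multiplying by $t(t+1)$ gives
$$t(t+1)u_{t+1}\le(t-1)t\,u_t+(2t\varepsilon^2+4\sigma^2)/a^2 .$$
Summing over $t\le n$ gives $u_{n+1}\le(\varepsilon^2+4\sigma^2/n)/a^2$. ∎

**Corollary 2.2.2.** *Let $A,B$ be real polynomials of degree at most $k$. If $B\ge1$, $|A|,|B|\le W$ and $|A-FB|\le\varepsilon$ on $[-R,R]$, then*
$$M_n\le C\Big(\varepsilon^2+\frac{W^2(49/q)^k}{qn}\Big).$$

*Proof.* Bernstein's growth inequality bounds both polynomials at $z\in\mathbb C$ by $W(1+2|z|/R)^k$. We may therefore take $H=W(7/\sqrt q)^k$. ∎

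### 2.3 Meromorphic links

When the only singularities of $F$ are poles, the weight $B$ can cancel them and the factorization is exact.

**Proposition 2.3.1.** *Every meromorphic link has a finite price of missingness. More precisely,*
$$V\le\frac Cq\exp\big(6\,T(6R/\sqrt q,F)\big).$$

*Proof.* Let $r=6R/\sqrt q$. For $|z|<r$, define
$$B_0(z)=\exp\Big(-\frac1{2\pi}\int_0^{2\pi}\frac{re^{iu}+z}{re^{iu}-z}\log^+|F(re^{iu})|\,du\Big)\prod_{|p|<r}\frac{r(z-p)}{r^2-\bar pz}.$$
Both $B_0$ and $FB_0$ are analytic in this disc. We have $|B_0|\le1$, and the Poisson–Jensen formula gives $|FB_0|\le1$. Since $F(\bar z)=\overline{F(z)}$ and no pole is real, $B_0$ is positive on $[-R,R]$.

The function $-\log|B_0|$ is a sum of nonnegative terms, one for the integral and one for each pole. Its value at zero is $T(r,F)$.

The integral term and the terms with $|p|>2R$ are harmonic in $|z|<2R$. By Harnack's inequality, their values on $[-R,R]$ are at most three times their values at zero. Each of the finitely many remaining terms is at most
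$$\log\frac{2r}{|\operatorname{Im}p|}=\log\frac r{|p|}+\log\frac{2|p|}{|\operatorname{Im}p|}$$
on $[-R,R]$. Thus $-\log B_0\le3T(r,F)+C$ there.

Now apply Proposition 2.2.1 with $B=B_0/\min_{[-R,R]}B_0$, $A=FB$, $\varepsilon=0$ and $H=Ce^{3T(r,F)}$. ∎

The Taylor polynomials of $A$ and $B$ of degree $k=\lceil\log_2(4nH)\rceil$ have error at most $1/(4n)$ on $\Omega$. After doubling, they satisfy Proposition 2.2.1 with $\varepsilon\le1/n$ and with $4H$ in place of $H$. Their coefficients do not depend on the data. Given these coefficients, the bound is attained in $O(nd\log^2(nH))$ arithmetic operations.

## 3 Lower bounds

In this section we reverse the argument. We first show that any accurate estimator produces an approximate factorization of $F$. We then choose covariate distributions that force the factors to be low-degree polynomials (Section 3.3), or to grow slowly in the complex plane (Section 3.4).

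### 3.1 Data generating process

An *encoding* of a set $\mathcal T\subseteq[-1,1]$ is a family of distributions $(\Pi_t)_{t\in\mathcal T}$ on $[-1,1]^m$ such that the coordinates of $\xi\sim\Pi_t$ have average exactly $t$. A *statistic* is a function of the masked vector $(O,\xi_O)$. We write $\mathbb E_t$ for its expectation when $\xi\sim\Pi_t$.

Given a distribution $\nu$ on $\mathcal T$, generate $X\in\mathbb R^{1+m}$ from two equally likely groups.

1. In the first group, $X=(0,\mathbf e_J)$ for a uniformly random basis vector $\mathbf e_J$.
2. In the second group, draw $t\sim\nu$ and $\xi\sim\Pi_t$, and set $X=(1/2,\ \xi/(2\sqrt m))$.

For $0<\delta\le R/4$ and $i\in\{0,1\}$, let $\theta^{(i)}=(2i\delta,\ R\mathbf 1/(2\sqrt m))$. Let $Y$ be Bernoulli with mean $F(\theta^{(i)}\cdot X)$. The two parameters agree on the first group. On the second group, the mean of $Y$ is
$$F_i(t)=F(Rt/4+i\delta).$$

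The norm bounds in (1) clearly hold. To check the last condition, take $(v_0,v)\in\mathbb R^{1+m}$ and put $w=v_0/2+v\cdot\xi/(2\sqrt m)$. Then $|v_0|\le2|w|+\|v\|$, so $v_0^2+\|v\|^2\le6(w^2+\|v\|^2)$. Consequently,
$$\mathbb E\big((v_0,v)\cdot X\big)^2=\frac{\|v\|^2}{2m}+\frac{\mathbb Ew^2}2\ge\frac{v_0^2+\|v\|^2}{12m}.$$
Thus (1) holds with $\mu=1/(12m)$, for every $\nu$.

### 3.2 From estimators to factorizations

**Proposition 3.2.1.** *Fix an encoding of a finite set $\mathcal T$. Suppose that $24m\sqrt{M_n}<\delta\le R/4$, and let $W=32L^2n\delta^2/\kappa$. There are statistics $\alpha,\beta$, bounded in absolute value by $32Ln\delta$, whose means $A(t)=\mathbb E_t\alpha$ and $B(t)=\mathbb E_t\beta$ satisfy*
$$1\le B\le W,\qquad|A-F_0B|\le L\delta B,\qquad\mathbb E_t\alpha^2,\ \mathbb E_t\beta^2\le2W^2\qquad\text{on }\mathcal T.$$

*Proof.* Let $P_{i,\nu}$ be the law of $(O,\xi_O,Y)$ in the second group. One training example can be simulated from one draw of $P_{i,\nu}$, without knowing $i$ or $\nu$. Consider the triangular discrimination
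$$D(P,Q)=\int\frac{(dP-dQ)^2}{dP+dQ}=\sup_{|\psi|\le1}\big\{2P\psi-2Q\psi-P\psi^2-Q\psi^2\big\}.$$
It dominates the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$, so $\mathrm{TV}(P^{n},Q^{n})\le\sqrt{nD(P,Q)}$.

Suppose that $D(P_{1,\nu},P_{0,\nu'})\le1/(4n)$ for some $\nu,\nu'$. Since $\|\theta^{(1)}-\theta^{(0)}\|=2\delta$, Le Cam's two-point bound gives $M_n\ge\mu^2\delta^2/4$. This contradicts the assumption on $\delta$. Hence $D>1/(4n)$ for all pairs.

The expression in braces is concave in $\psi$ and affine in $(\nu,\nu')$, which ranges over a compact convex set. By the minimax theorem (Fan, 1953), a single $\psi$ makes it at least $h=1/(8n)$ for all pairs.

Let $\psi_y$ be the statistic obtained from $\psi$ by setting $Y=y$, and define
$$a(t)=\mathbb E_t\psi_0,\qquad b(t)=\mathbb E_t(\psi_1-\psi_0),\qquad v(t)=\mathbb E_t(\psi_0^2+\psi_1^2)\ge b(t)^2/2 .$$
Taking $\nu$ and $\nu'$ to be point masses gives
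$$2(a+F_1b)(t)-2(a+F_0b)(t')\ge h+\kappa\big(v(t)+v(t')\big). \tag{3}$$
At $t=t'$, this shows that $b>0$ and $2L\delta b\ge h+2\kappa v\ge h+\kappa b^2$. With $b_*=2L\delta/\kappa$, we obtain
$$h/(2L\delta)\le b\le b_*,\qquad v\le b_*^2/2 .$$

Let $\tau=\max_t(a+F_0b)(t)$. By (3), $F_0b\le\tau-a\le F_1b$ on $\mathcal T$. Since $\tau$ is the mean of $\psi$ under one of these laws, $|\tau|\le\min(1,b_*/\sqrt2)$. Now set
$$\alpha=\frac{2L\delta}h(\tau-\psi_0),\qquad\beta=\frac{2L\delta}h(\psi_1-\psi_0).$$
All the claims follow, because $2L\delta/h=16Ln\delta$, $W=16Ln\delta\,b_*$ and $F_1-F_0\le L\delta$. ∎

**Corollary 3.2.2.** *For every link, $M_n\ge c/n$.*

*Proof.* Take $m=1$ and $\mathcal T=\{0\}$. If $24\sqrt{M_n}\ge R/4$, there is nothing to prove. Otherwise, let $\delta$ decrease to $24\sqrt{M_n}$ and use $W\ge1$. ∎

### 3.3 Continuous encoding and the rate

The next two results encode a whole interval so that all bounded statistics have nearly polynomial means (Proposition 3.3.1), and deduce a rational approximation of $F$ (Proposition 3.3.2). For $n\ge2$, write
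$$k_n=\Big\lceil\frac{\log n}{\log(1/q)}\Big\rceil,\qquad C_0=2^{19}.$$
The number $k_n$ is the dimension at which complete records run out.

**Proposition 3.3.1.** *There is an encoding of $[-1/3,1/3]$ with $m\le144k_n$ such that, for every statistic with $|\alpha|\le1$, the function $t\mapsto\mathbb E_t\alpha$ is uniformly within $2/n^2$ of a polynomial of degree at most $C_0k_n$.*

*Proof.* Let $b$ be the least positive integer with $Q:=q^b\le1/16$. Let $\ell=\lceil4k_n/b\rceil$ and $p=2(\ell+2)b$. Since $q^{k_n}\le1/2$, we have $b\le4k_n$. Hence $4k_n\le b\ell\le8k_n$ and $p\le48k_n$.

*The encoding.* Put $x=3p(1+t)/2\in[p,2p]$. Draw *shares* $U_1,\dots,U_p\in[0,1)$ uniformly, subject to $\sum_jU_j\equiv x\pmod 1$. Any $p-1$ of the shares are independent and uniform.

The number $N=x-\sum_jU_j$ is an integer in $[0,2p]$. Draw $2p$ bits uniformly, subject to having sum $N$. The shares and bits together sum to $x$. Applying $u\mapsto2u-1$ to each of them gives a vector $\xi\in[-1,1]^{3p}$ with average $t$.

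*Bad masks.* Call a mask bad if it hides fewer than $\ell+2$ shares. Split the shares into $2(\ell+2)$ blocks of size $b$. A bad mask reveals at least $\ell+2$ entire blocks, so bad masks have probability at most $(4Q)^{\ell+2}\le(4Q)^\ell$. Let $f(x)$ be the contribution of all other masks to $\mathbb E_t\alpha$.

*Derivatives of $f$.* Fix a mask that hides $p'\ge\ell+2$ shares and reveals $j$ bits. Condition on the revealed shares, whose law does not depend on $x$. Let $y$ be $x$ minus their sum.

The conditional probability that $N=i$ is $\varphi_{p'}(y-i)$, where $\varphi_{p'}$ is the density of a sum of $p'$ independent uniform variables on $[0,1]$. Given also $N=i$, the probability of each pattern of revealed bits is a polynomial in $i$ of degree at most $j$. The conditional mean of $\alpha$ is therefore
$$\sum_iP(i)\,\varphi_{p'}(y-i),$$
where $P$ has degree at most $j$ and $|P|\le1$ on $\{0,\dots,2p\}$.

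The density $\varphi_{p'}$ has $p'-2\ge\ell$ continuous derivatives, and $\varphi_{p'}'(y)=\varphi_{p'-1}(y)-\varphi_{p'-1}(y-1)$. The $\ell$-th derivative of the conditional mean is thus
$$\sum_i(\nabla^\ell P)(i)\,\varphi_{p'-\ell}(y-i),\qquad\nabla P(i)=P(i)-P(i-1).$$
This vanishes if $j<\ell$. In every case, the weights $\varphi_{p'-\ell}(y-i)$ sum to one, and the nonzero terms involve $P$ only at integers in $(y-p',y]\subseteq[0,2p]$. So the derivative is at most $2^\ell$ in absolute value. Averaging gives
$$|f^{(\ell)}|\le2^\ell\Pr(j\ge\ell)\le2^\ell(2^{12}Q)^\ell .$$
For the last inequality, if $b=1$, then there are at most $12\ell$ bits and a union bound applies. If $b>1$, then $Q>2^{-8}$ and the inequality is trivial.

*Approximation.* Jackson's theorem (Cheney, 1966, Chapter 4) states that, for $K\ge\ell$, a function $g\in C^\ell[-1,1]$ is within
$$\frac{(\pi/2)^\ell\max|g^{(\ell)}|}{(K+1)K\cdots(K-\ell+2)}$$
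of a polynomial of degree at most $K$. Rescale to $[p,2p]$ and take $K=\ell+2^{13}p\le C_0k_n$. The error for $f$ is then at most $(2p/(K-\ell))^\ell(2^{12}Q)^\ell=Q^\ell$. Including the bad masks, the total error is at most
$$Q^\ell+(4Q)^\ell\le2Q^{\ell/2}\le2q^{2k_n}\le2/n^2.\qquad∎$$

**Proposition 3.3.2.** *For $n\ge\max(64,32LR)$, there are real polynomials $A,B$ of degree at most $C_0k_n$ such that*
$$1\le B\le Ck_n^2\,nM_n\qquad\text{and}\qquad|F-A/B|\le Ck_n\sqrt{M_n}\qquad\text{on }[-R/12,R/12].$$

*Proof.* Let $\delta=3600k_n\sqrt{M_n}$, which is positive by Corollary 3.2.2. If $\delta>R/4$, then $A=0$ and $B=1$ suffice.

Otherwise, restrict the encoding of Proposition 3.3.1 to a finite set $\mathcal T$ and apply Proposition 3.2.1. The resulting means are within
$$32Ln\delta\cdot2/n^2\le\min(1/2,L\delta)$$
of polynomials $\tilde A,\tilde B$ of degree at most $C_0k_n$. On $\mathcal T$, these polynomials satisfy
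$$1/2\le\tilde B\le2W,\qquad|\tilde A-F_0\tilde B|\le6L\delta\tilde B .$$
Once $|\mathcal T|>C_0k_n$, these conditions define a nonempty compact set of pairs of polynomials. By the finite intersection property, one pair satisfies them on all of $[-1/3,1/3]$. Double both polynomials and substitute $s=Rt/4$. ∎

**Theorem 3.3.3.** *A link satisfies $M_n(F,R,q)=n^{-1+o(1)}$ for every $R>0$ and every $q\in(0,1)$ if and only if it is rapidly approximable.*

*Proof.* Suppose that $F$ is rapidly approximable. Since $E_k\le1$, Corollary 2.2.2 applies with $\varepsilon=2^kE_k$ and $W=2^{k+1}$. It gives
$$M_n\le C\Big(4^kE_k^2+\frac{(196/q)^k}{qn}\Big).$$
Take $k=\lfloor\gamma\log n\rfloor$ for a fixed $\gamma>0$. The first term is $o(1/n)$, and the second is $O(n^{-1+\gamma\log(196/q)})$. Since $\gamma$ is arbitrary and $M_n\ge c/n$, we obtain $M_n=n^{-1+o(1)}$.

Conversely, fix $R$ and $q$, and suppose that $M_n(F,12R,q)=n^{-1+o(1)}$. For a large integer $K$, let $n=\lfloor q^{-\lfloor K/C_0\rfloor}\rfloor$, so that $C_0k_n\le K$. Proposition 3.3.2 gives an approximation on $[-R,R]$ of degree at most $K$. Its error is $n^{-1/2+o(1)}$, and $1\le B\le n^{o(1)}\le2^K$. Therefore
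$$\limsup_{K\to\infty}E_K(F,R)^{1/K}\le q^{1/(2C_0)}.$$
Letting $q\to0$ completes the proof. ∎

### 3.4 Binary encoding and the price

We now assume that $F$ is meromorphic and omits a value $a\in\mathbb C\cup\{\infty\}$. Define the entire function
$$g(z)=F(Rz/4)\quad\text{if }a=\infty,\qquad g(z)=\frac1{F(Rz/4)-a}\quad\text{otherwise}.$$
The next two results bound the price from below by the growth of $g$ (Proposition 3.4.1), and show that this bound matches Proposition 2.3.1 (Theorem 3.4.2).

**Proposition 3.4.1.** *Let $r\ge1$ and $r'\ge r+3$. Let $m$ be an even positive integer with*
$$\Big(\frac{r'-1}{r+1}\Big)^m\ge1+\max_{|z|=r'}|g(z)| .$$
*Then $\log V_*\ge T(r,g)-6qmr'^2-2\log m-C$.*

*Proof.* We may assume that $V_*<\infty$. Let $\mathcal T=\{-1,-1+2/m,\dots,1\}$, which contains zero. Let $\Pi_t$ be uniform on the vectors in $\{-1,1\}^m$ with average $t$.

*An exact factorization.* Apply Proposition 3.2.1 with $\delta=25m\sqrt{M_n}$, along a sequence on which $nM_n\to V_*$. There are finitely many masked vectors, and each has positive probability under some $\Pi_t$. The second moment bounds therefore give a subsequence on which $\alpha$ and $\beta$ converge. Since $\delta\to0$, the limits satisfy
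$$A=F_0B,\qquad B\ge1,\qquad\mathbb E_t\alpha^2,\ \mathbb E_t\beta^2\le2W^2\qquad\text{on }\mathcal T,$$
where $W=Cm^2V_*$.

*Growth of the factors.* Expand $\alpha=\sum_{S\subseteq O}\hat\alpha(O,S)\prod_{j\in S}\xi_j$, and let $c_S=\mathbb E[\mathbf 1(S\subseteq O)\hat\alpha(O,S)]$. By Cauchy–Schwarz,
$$c_S^2\le q^{|S|}\,\mathbb E[\mathbf 1(S\subseteq O)\hat\alpha(O,S)^2].$$
The uniform distribution on the cube is a mixture of the $\Pi_t$. Parseval's identity thus gives $\sum_Sq^{-|S|}c_S^2\le2W^2$.

Define the Krawtchouk polynomials $\mathcal K_j$ by
$$\sum_{j\ge0}\mathcal K_j(z)w^j=(1+w)^{m(1+z)/2}(1-w)^{m(1-z)/2}.$$
By symmetry, $\mathbb E_t\prod_{j\in S}\xi_j=\mathcal K_{|S|}(t)/\binom m{|S|}$. Hence $A$ extends to the polynomial $A(z)=\sum_Sc_S\mathcal K_{|S|}(z)/\binom m{|S|}$.

Let $|z|\le r'$. The coefficient of $w^i$ in the logarithm of the generating function has modulus at most $mr'/i$. Comparison with $(1-w)^{-mr'}$ gives $|\mathcal K_j(z)|\le(2mr')^j/j!$ for $j\le m$. We also have $\binom mj\ge m^j/(e^jj!)$. Another application of Cauchy–Schwarz yields
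$$|A(z)|^2\le2W^2\sum_{j=0}^m\frac{q^j|\mathcal K_j(z)|^2}{\binom mj}\le2W^2\exp(4e\,qmr'^2).$$
The same bound holds for $B$.

*Growth of the link.* Set $(A_1,B_1)=(A,B)$ if $a=\infty$, and $(A_1,B_1)=(B,A-aB)$ otherwise. Then $A_1=gB_1$ on $\mathcal T$, and $|B_1(0)|\ge c$. On $|z|\le r'$, both polynomials are bounded by
$$U=Cm^2V_*\exp(6qmr'^2).$$
The function $(A_1-gB_1)/\prod_{t\in\mathcal T}(z-t)$ is entire. By the maximum principle, for $|z|=r$,
$$|A_1-gB_1|\le U\Big(1+\max_{|z|=r'}|g|\Big)\Big(\frac{r+1}{r'-1}\Big)^{m+1}\le U .$$
Since also $|A_1|,|B_1|\le U$, it follows that $\log^+|g|\le\log(2U/|B_1|)$ on this circle. Averaging and using the subharmonicity of $\log|B_1|$, we get $T(r,g)\le\log(2U/|B_1(0)|)$. This is the claimed inequality. ∎

**Theorem 3.4.2.** *Let $F$ be a meromorphic link that omits a value in $\mathbb C\cup\{\infty\}$. Suppose that $T(r,F)\asymp r^\rho$ as $r\to\infty$, for some $\rho>0$. There are constants $c_F,C_F>0$ such that, for every $R$ and all sufficiently small $q$,*
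$$c_F\,(R^2/q)^{\rho/2}\le\log V_*\le\log V\le C_F\,(R^2/q)^{\rho/2}.$$

*Proof.* The upper bound follows from Proposition 2.3.1.

For the lower bound, note that $T(r,g)=T(Rr/4,F)+O(1)$. Take $r'=8r$, and let $m$ be the least even integer that is at least $1+3T(16r,g)$. The hypothesis of Proposition 3.4.1 holds by (2), because $(8r-1)/(r+1)>e$.

For large $r$, we have $m\le K\,T(r,g)$, where $K$ depends only on $F$. Choose $r=(768Kq)^{-1/2}$, so that $6qmr'^2\le T(r,g)/2$. For small $q$,
$$\log V_*\ge\tfrac12T(r,g)-2\log\big(K\,T(r,g)\big)-C\ge\tfrac14T(r,g)\ge c_F(R^2/q)^{\rho/2}.\qquad∎$$

## 4 Common links

Table 1 lists the consequences for several links. The logit row is included for comparison, since Ray Choudhury et al. (2026) already determine that case more precisely.

**Table 1.** Dimension-free rates and prices for fixed $R$.

| Link | Rate $M_n$ | Price as $q\to0$ |
|---|---|---|
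| Logit | $\Theta(1/n)$ for every $q$ | $\exp(\Theta(R/\sqrt q))$ |
| Probit | $\Theta(1/n)$ for every $q$ | $\exp(\Theta(R^2/q))$ |
| Complementary log-log | $\Theta(1/n)$ for every $q$ | $\exp\exp(q^{-\Theta(1)})$ |
| Cauchy, Student | $\Theta(1/n)$ for $q$ near $1$; $n^{-\Theta(1/\log(1/q))}$ for $q\le1/2$ | infinite |
| Piecewise linear near a kink at $0$ | $n^{-o(1)}$ for every $q<1$ | infinite |

**Corollary 4.0.1.** *The rates and prices in the first three rows of Table 1 hold.*

*Proof.* All three links are meromorphic, so the rates follow from Proposition 2.3.1 and Corollary 3.2.2.

The logit link is a Möbius transform of $e^z$. It omits zero and has $T(r,F)=r/\pi+O(1)$. The probit link $\Phi$ is entire, with $|\Phi(z)|\le1+|z|e^{|z|^2/2}$ and $|\Phi(ir)|\ge(2\pi)^{-1/2}\int_0^re^{y^2/2}dy$. By (2), $T(r,\Phi)\asymp r^2$. Theorem 3.4.2 applies in both cases.

The link $F(s)=1-\exp(-e^s)$ is entire. We have $\log\max_{|z|=r}|F|\asymp e^r$, where the lower bound comes from $z=\sqrt{r^2-\pi^2}+i\pi$. Proposition 2.3.1 gives $\log\log V\le Cq^{-1/2}$.

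For the reverse direction, use Proposition 3.4.1 with $r'=r+3$ and $m\le Cre^{Rr/4}$. By (2) with radii $r-1$ and $r$, we have $T(r,g)\ge ce^{Rr/4}/r$ for large $r$. The subtracted term $6qmr'^2$ is at most $Cqr^3e^{Rr/4}$. Taking $r$ to be a small constant multiple of $q^{-1/4}$ gives $\log\log V_*\ge cq^{-1/4}$ for small $q$. ∎

Call a real-analytic link *multivalued* if its analytic continuations along two paths from zero reach the same point with different germs.

Every Student distribution function is multivalued, including the Cauchy one. Its density is proportional to $(1+s^2/\nu)^{-(\nu+1)/2}$, where $\nu$ is the number of degrees of freedom. If the exponent is not an integer, then the density is itself multivalued. Otherwise, its residue at $i\sqrt\nu$ is nonzero, because it integrates to one.

**Corollary 4.0.2.** *Let $F$ be a real-analytic, multivalued link. If $q$ is sufficiently close to one, then $M_n\le C/n$. If $q\le1/2$ and $n$ is large, then*
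$$c\,n^{-C/\log(1/q)}\le M_n\le\frac Cq\,n^{-c/\log(1/q)} .$$

*Proof.* For $q$ close to one, $F$ is analytic on $\Omega$. Proposition 2.2.1 then applies with $A=F$ and $B=1$.

For any $q$, analyticity provides polynomials of degree $k$ within $Ce^{-ck}$ of $F$ on $[-R,R]$. Corollary 2.2.2 with $B=1$ and $k=\lfloor\log n/(2\log(49/q))\rfloor$ gives the stated upper bound.

The lower bound follows the idea of Gonchar (1972). Let $I=[-R/12,R/12]$. Suppose that $|F-A/B|\le\varepsilon\le1$ on $I$, where $A$ and $B$ have degree at most $K\ge1$. Rescale so that $\max_I|B|=1$.

The function $A-FB$ is at most $\varepsilon$ in modulus on $I$. By Bernstein's growth inequality, it and its two continuations are bounded by $C^K$ on fixed neighborhoods of $I$ and of the paths. The two-constants theorem bounds it by $C^K\varepsilon^c$ on a disc around zero. The three-circles theorem carries a bound of this form along a finite chain of discs covering each path.

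Choose a fixed disc near the common endpoint on which the two branches satisfy $|F^{(1)}-F^{(2)}|\ge c$. Subtracting the two continuations gives $|B|\le C^K\varepsilon^c$ on this disc. A polynomial of degree $K$ grows by a factor of at most $C^K$ from this disc to $I$. Therefore $1\le C^K\varepsilon^c$, that is, $\varepsilon\ge e^{-CK}$.

Proposition 3.3.2 now gives $M_n\ge e^{-Ck_n}$. The claim follows from $k_n\le1+\log n/\log(1/q)$. ∎

**Corollary 4.0.3.** *Suppose that $F(s)=a_0+a_1s+a_2|s|$ near zero, with $a_2\ne0$. Then $M_n\ge\exp(-C\sqrt{k_n})$ for large $n$. In particular, no polynomial rate is possible for any $q<1$.*

*Proof.* Newman (1964) proved that a rational function of degree $K\ge5$ cannot approximate $|s|$ on $[-1,1]$ with error below $\frac12e^{-9\sqrt K}$. Take the approximation from Proposition 3.3.2, subtract $a_0+a_1s$, and rescale. This raises the degree by at most one. Hence $Ck_n\sqrt{M_n}\ge e^{-9\sqrt{C_0k_n+1}}$, which proves the claim. ∎

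## 5 Discussion

When covariates are missing and their distribution is unknown, the analytic structure of the link determines how well the model can be learned. Poles can be cancelled by weighting the residual, whereas branch points and kinks cannot. Even among links that keep the parametric rate, the costs differ widely: the exponent for probit is, up to constants, the square of the exponent for logit. These effects appear in moderate dimension. The probit lower bound uses $O(R^2/q)$ covariates, and the lower bounds on rates use $O(k_n)$.

Some finer questions remain. We do not know whether the factor $n^{o(1)}$ in Theorem 3.3.3 can be removed for every rapidly approximable link. Our bounds do not identify the exact power of $1/q$ for the complementary log-log link, or the exact subpolynomial rate at a kink. Finally, the estimator relies on independent masks, and it would be useful to know how much of the characterization survives when covariates go missing in correlated blocks.
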